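# The optimal relative regret of expert advice for weakly unstable linear dynamics under squared loss

Claude

*Autonomous unpublished manuscript*

**Expert advice can combine dynamical models of earlier cases to forecast a new time-series. Its usual guarantees need a bound on the one-step loss, which unstable dynamics does not supply. Here we determine what can be guaranteed without such a bound, for scalar series under squared loss. The experts are the trajectories of $N$ linear models of any order, and the positive growth rates of each model sum to at most $h$. We measure regret as a fraction of the expert's loss, allowing an additive charge for the expert's initial values. As $h\to0$ and $N\to\infty$, the smallest achievable fraction is $(4+o(1))\,h\ln\min\{N,1/h\}$. Thus the cost of enlarging the library stops growing, to leading order, at $1/h$ models. We also find the fraction up to absolute constants for every $h>0$ and $N\ge2$. For weakly unstable models with nonnegative real eigenvalues, it is of order $h$ however many models are used.**

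Morino et al. [1] forecast the biomarker of a new patient from a library of 72 linear compartment models, each estimated from an earlier patient. To cope with unstable growth, their temporal expert advice (TEA) multiplies the loss at time $t$ by $\lambda^{t-1}$, where $\lambda>1$. They bound the weighted regret against $N$ experts at a chosen time $T$ by

$$\varepsilon\sqrt{\frac{\lambda^{2T}-1}{\lambda^2-1}\cdot\frac{\ln N}{2}},\tag{1}$$

where $\varepsilon$ bounds the one-step loss. This bound does not use the fact that the experts obey dynamical equations. It also diverges with $N$, although their experiments favour large libraries. We ask what the best guarantee is when the instability of the experts is bounded and the range of the data is not.

For squared loss, the aggregating algorithm and its discounted version have regret proportional to $\ln N$ times the squared range [2,3]. Range-free guarantees for one known linear model belong to $H^\infty$ estimation [4]. The closest work on several models is by Kjellqvist and Rantzer [5], who constructed a minimax predictor but left its smallest achievable gain undetermined. Kjellqvist [6] bounded the gain for the state error at a single time by recursions over pairs of models. Work on online learning of linear systems gives additive regret bounds under marginal stability [7,8], or in terms of the number of difficult modes [9]. To our knowledge, none of these works determines how the accumulated error depends jointly on instability and library size.

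We find this dependence, with the sharp constant in the weakly unstable limit. The lower bound is an explicit library of growing oscillations. The upper bound shows that no library is asymptotically worse.

## Results

**The setting: experts generated by linear models.** A *model* is a real polynomial $P(z)=\prod_{j=1}^d(1-\alpha_jz)=\sum_jP_jz^j$. Its *trajectories* are the real sequences $f$ with $\sum_jP_jf_{t-j}=0$ for $t>d$, where $f_1,\dots,f_d$ are free. Every scalar linear output of a system $x_{t+1}=Ax_t$ with eigenvalues $\alpha_j$ is such a trajectory. The *instability* of the model is

$$h(P)=\sum_j\max\{0,\ln|\alpha_j|\}.$$

A predictor chooses $p_t$ from the past observations $y_1,\dots,y_{t-1}$, which are arbitrary real numbers. Put $L_T=\sum_{t\le T}(p_t-y_t)^2$ and $L_T(f)=\sum_{t\le T}(f_t-y_t)^2$.

A *library* $\mathcal D$ is a set of models. Let $c(\mathcal D)$ be the infimum of the numbers $c$ for which some predictor and some finite constants $C_P$ satisfy

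$$L_T\le c\,L_T(f)+C_P\sum_{t\le d}f_t^2\tag{2}$$

for all $P\in\mathcal D$, all trajectories $f$ of $P$, all data $y$ and all $T$. The last term does not depend on the data or on $T$. We call $c(\mathcal D)-1$ the *relative regret*.

Let $c(N,h)$ be the supremum of $c(\mathcal D)$ over libraries of at most $N$ models, each of instability at most $h$. The orders of the models are unrestricted. The case $N=\infty$ includes the library of all such models. Throughout, $n=\min\{N,1/h\}$.

**Main results.**

*Theorem 1. As $n\to\infty$,*

$$c(N,h)=1+(4+o(1))\,h\ln n.\tag{3}$$

*Theorem 2. For all $2\le N\le\infty$ and $h>0$, the number $c(N,h)-1$ lies between two positive absolute constants times $(e^{4h}-1)\ln(2+n)$.*

*Theorem 3. Let $\mathcal D_+(h)$ contain all models of instability at most $h$ whose $\alpha_j$ are real and nonnegative. For all sufficiently small $h>0$,*

$$4h\le c(\mathcal D_+(h))-1\le40h.$$

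**Construction of a hard library.** The data will be unpredictable noise that one expert nevertheless fits. A cosine has mean square $1/2$, so noise placed at all times would lose a factor of two. We instead place noise only at times when every remaining candidate cosine is close to $\pm1$.

To find such times, we decide the binary digits of the frequency from the least significant end and cancel the phase of the digits already decided. This feedback device comes from iterative phase estimation [10]. We apply it to $r$ blocks of digits at once.

Fix integers $r\ge3$ and $m\ge1$. For $0\le j<r$ and $1\le k\le m$, let $\ell(j,k)=2r+j(m+r)+k$. Each array of digits $s_{j,k}\in\{0,1\}$ defines a frequency and a trajectory:

$$x=2^{-r}+\sum_{j,k}s_{j,k}2^{-\ell(j,k)},\qquad f^x_t=e^{ht/2}\cos(2\pi xt).$$

These trajectories belong to $2^{rm}$ models of order two and instability $h$. Put

$$q=2^{r(m+r+2)},\qquad K=m2^r,\qquad T=Kq.$$

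Every frequency is a multiple of $1/q$. Since $2^{-r}\le x\le1/4$, we have $\sin2\pi x\ge1/T$. Summing two geometric series gives

$$\sum_{t=-\infty}^T(f_t^x)^2\le\frac{e^{h(T+1/2)}}2\left(\frac1h+\frac1{2\sin2\pi x}\right)\le V:=\frac{e^{2hT}}{2h}.\tag{4}$$

Suppose that the digits $s_{j,k'}$ with $k'>k$ have been decided. We claim that for each $J\subseteq\{0,\dots,r-1\}$ there is a residue class of times $t$ modulo $q$ on which

$$\left|\cos(2\pi xt)-(-1)^{\sum_{j\in J}s_{j,k}}\right|\le2\pi^2(r+2)^24^{-r}\tag{5}$$

for every $x$ consistent with the decided digits.

Let $\hat x$ be the frequency whose undecided digits are zero, and consider $2^{\ell(j,k)-1}(x-\hat x)$. Digits before position $\ell(j,k)$ contribute integers, and the digit at that position contributes $s_{j,k}/2$. The next undecided digit is at least $r+1$ places later, so the rest contribute at most $2^{-r}$. Hence, for $\tau=\sum_{j\in J}2^{\ell(j,k)-1}$, the number $\tau(x-\hat x)$ is within $r2^{-r}$ of $\frac12\sum_{j\in J}s_{j,k}$ modulo one.

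Choose an integer $0\le i<2^r$ such that $\tau\hat x+i2^{-r}$ is within $2^{-r}$ of an integer. Since $0\le x-2^{-r}<2^{-2r}$, we have $|ix-i2^{-r}|\le2^{-r}$. Thus $(\tau+i)x$ is within $(r+2)2^{-r}$ of $\frac12\sum_{j\in J}s_{j,k}$ modulo one. The class $t\equiv\tau+i$ therefore satisfies Eq. (5).

**Proof of the lower bound in Theorem 1.** Divide $\{1,\dots,T\}$ into $K$ periods of length $q$. Use them in chronological order, in rounds $k=m,m-1,\dots,1$. Each round has one period for each subset $J$. In that period, take the time $t$ given by Eq. (5) and set $y_t=e^{-ht/2}Z_{k,J}$. All other observations are zero.

The $Z_{k,J}$ are independent standard normal variables, rounded towards zero to a finite symmetric grid with mean absolute rounding error at most $2^{-r}$. At the end of round $k$, decide the digits $s_{0,k},\dots,s_{r-1,k}$ by maximizing

$$\sum_JZ_{k,J}(-1)^{\sum_{j\in J}s_{j,k}}.$$

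The $2^r$ sign patterns are orthogonal. Before rounding, the $2^r$ candidate sums are therefore independent normal variables of variance $2^r$. Let $G_r\sim\sqrt{2r\ln2}$ be the expected maximum of $2^r$ independent standard normal variables, and put

$$\gamma_r=G_r-2^{-r/2}\left(1+2\pi^2(r+2)^22^{-r}\right).$$

Take $r$ large enough that $\gamma_r>0$. The final frequency $x$ satisfies Eq. (5) in every round. Allowing for that error and for the rounding, we obtain

$$E\sum_ty_tf^x_t\ge\mu:=m2^{r/2}\gamma_r.$$

By Eq. (4), the expected loss of the trajectory $(\mu/V)f^x$ is at most $Y-\mu^2/V$, where $Y=E\sum_ty_t^2\le K$. Each observation has mean zero given the past, so every predictor has expected loss at least $Y$.

Start the series at a distant negative time, with zero observations up to time $0$, and relabel time accordingly. The estimates above are unchanged, while the last term of Eq. (2) tends to zero. Any $c$ satisfying Eq. (2) thus obeys $Y\le c(Y-\mu^2/V)$, and so

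$$c-1\ge1-\frac1c\ge\frac{\mu^2}{VK}=2h\,e^{-2hT}m\gamma_r^2.\tag{6}$$

Fix $r$ and $0<\delta<1$. Let $m$ be the largest integer with $2^{rm}\le n^{1-\delta}$. The library then has at most $N$ models, and $hT\le m2^{r(r+3)}n^{-\delta}\to0$. Equation (6) gives

$$\liminf_{n\to\infty}\frac{c(N,h)-1}{h\ln n}\ge\frac{2(1-\delta)\gamma_r^2}{r\ln2}.$$

The right side tends to $4$ as $r\to\infty$ and $\delta\to0$. (Proof end)

**Upper bound of the relative regret.** In the upper bounds, data and trajectories are extended by zero to $t\le0$. We identify sequences with power series and write $*$ for convolution. Integrals are over the unit circle with normalized arc length, and $\|x\|_T^2=\sum_{t\le T}x_t^2$.

Let all models in $\mathcal D$ have instability at most $h$. Fix $M>e^h$ and put $Q=\sqrt{M^2-1}$. To each model we attach the real filter

$$a=1+\theta=\prod_{j=1}^d\frac{1-\alpha_jz}{1-\beta_jz},\qquad\beta_j=\frac{b\,\alpha_j}{\max\{1,|\alpha_j|^2\}},\tag{7}$$

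where $0<b<1$. For $|\zeta|\le1$ and $0\le\beta<1$,

$$|1-\beta\zeta|\ge\tfrac{1+\beta}2|1-\zeta|,\tag{8}$$

because $(1+\zeta)/(1-\zeta)$ has nonnegative real part. On the circle we also have $|1-\alpha z|=|\alpha||1-z/\bar\alpha|$ for $\alpha\ne0$. Hence the $j$th factor in Eq. (7) has modulus at most $M_j=\frac2{1+b}\max\{1,|\alpha_j|\}$.

Choose $b$, depending on the model, so that $\prod_jM_j\le M$. Then

$$\|a*x\|_T\le M\|x\|_T,\qquad\int|\theta|^2\le Q^2,\qquad\|a*f\|_T^2\le C_P'\sum_{t\le d}f_t^2\tag{9}$$

for every sequence $x$ and every trajectory $f$ of $P$. The first two bounds follow from causality, $a(0)=1$ and Parseval's identity. The third holds because $P*f$ vanishes after time $d$ and all $|\beta_j|<1$.

We say that the library has *effective size* at most $N_*\ge1$ if one function $w$ satisfies

$$|\theta|^2\le w\ \text{ for every model},\qquad\int w\le N_*Q^2.$$

Define

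$$\kappa=\min\left\{N_*,\ \left(\sqrt{2\ln N_*+3}+\sqrt3\right)^2\right\},\qquad\chi=Q\left(\sqrt\kappa+3M\right).$$

*Proposition. We have $c(\mathcal D)\le10M^4$. If $\chi<1$, then also*

$$c(\mathcal D)\le\frac1{1-\chi^2}.\tag{10}$$

**Proof of the upper bound.** By Lemma 1 in Methods, it suffices to prove Eq. (2) in expectation for each finitely supported distribution of $(P,f,y,T)$. The predictor may depend on the distribution, but the constants may not. This use of duality follows Ref. [11], and the use of the quadratic term below follows Ref. [12].

Set $y_t=0$ for $t>T$. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and the events $\{T=k\}$ with $k\le t$. Put

$$p_t=E[y_t\mid\mathcal F_{t-1}],\qquad v_t=y_t-p_t.$$

On $\{T\ge t\}$, the value $p_t$ depends only on $y_1,\dots,y_{t-1}$, so it defines a predictor. Its errors $v_t$ are martingale differences and vanish after $T$.

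Write $\langle x,x'\rangle=E\sum_{t\le T}x_tx'_t$ and $[x]=\langle x,x\rangle^{1/2}$. Let $a=1+\theta$ be the filter of the random model. Lemmas 2 and 3 in Methods give

$$|\langle v,\theta*g\rangle|\le3Q\,[v]\,[a*g]\quad\text{for every adapted sequence }g,\tag{11}$$

$$E\int|\theta(z)|^2|v(z)|^2\le\kappa Q^2[v]^2.\tag{12}$$

Put $\sigma=a*f$ and $\xi=f-p$. Then $a*p=\sigma-a*\xi$, or equivalently

$$\xi=\sigma-p-\theta*p-\theta*\xi.$$

We pair each term with $v$. First, $\langle v,p\rangle=0$. Second, Eqs. (9) and (11) give

$$|\langle v,\theta*p\rangle|\le3Q[v]\left(M[\xi]+[\sigma]\right).$$

Third, truncating $\xi$ at $T$ does not change $\langle v,\theta*\xi\rangle$. Parseval's identity, the Cauchy–Schwarz inequality and Eq. (12) bound its modulus by $\sqrt\kappa\,Q[v][\xi]$. Altogether,

$$\langle v,\xi\rangle\le\chi[v][\xi]+(1+3Q)[v][\sigma].$$

Since $y-f=v-\xi$, for every $\delta>0$ we obtain

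$$[y-f]^2=[v]^2-2\langle v,\xi\rangle+[\xi]^2\ge(1-\chi^2-\delta)[v]^2-\frac{(1+3Q)^2}{\delta}[\sigma]^2.$$

For $\delta<1-\chi^2$, the last bound in Eq. (9) turns this into the expected form of Eq. (2), with $c=1/(1-\chi^2-\delta)$. This proves Eq. (10).

For the other assertion, apply Eq. (11) with $g=y$:

$$[v]^2=\langle v,a*y\rangle-\langle v,\theta*y\rangle\le(1+3Q)[v]\left(M[y-f]+[\sigma]\right).$$

It follows in the same way that $c(\mathcal D)\le M^2(1+3Q)^2\le10M^4$. (Proof end)

**Optimization of the upper bound.** Taking $w$ to be the sum of $|\theta|^2$ over the library gives effective size at most $N$. Taking $w=(M+1)^2$ gives effective size at most $(M+1)/(M-1)$, whatever the library. Letting $M\downarrow e^h$, we may use Eq. (10) with

$$\chi^2=(e^{2h}-1)\left(\sqrt{2\ln N_*+3}+\sqrt3+3e^h\right)^2,\qquad N_*=\min\{N,\coth(h/2)\}.\tag{13}$$

As $n\to\infty$, we have $h\to0$ and $\ln N_*=\ln n+O(1)$. Hence $\chi^2=(4+o(1))h\ln n$, which tends to zero because $n\le1/h$. This matches the lower bound and proves Theorem 1. (Proof end)

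**Small libraries and strong instability.** A standard two-point argument, of the kind used in Ref. [6], shows that

$$c(2,h)\ge e^{4h}.\tag{14}$$

Take distinct $\alpha_1,\alpha_2\in(1,e^h]$, put $\Lambda=\alpha_1\alpha_2$, and expand

$$\prod_{j=1}^2\frac{1-\alpha_jz}{\alpha_j-z}=\Lambda+\sum_{j=1}^2\frac{u_j}{1-z/\alpha_j}.$$

The sequence $g_t=u_1\alpha_1^t+u_2\alpha_2^t$ is a difference $f-f'$ of trajectories of two first-order models. The displayed function has modulus one on the circle. Its constant coefficient is $1/\Lambda$, and its later coefficients are $g_{-1},g_{-2},\dots$. Therefore

$$G:=\sum_{t<0}g_t^2=1-\Lambda^{-2},\qquad g_0^2=(\Lambda-\Lambda^{-1})^2=(\Lambda^2-1)G.$$

Start at a distant negative time and present $y_t=(f_t+f'_t)/2$ for $t<0$. The forecast $p_0$ is at distance at least $|g_0|/2$ from one of the two trajectories, say $f$. Place $y_0$ at distance $G/(2|g_0|)$ from $f_0$, on the side away from $p_0$.

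The predictor loses at least $(g_0^2+G)^2/(4g_0^2)$, and $f$ loses at most $G(g_0^2+G)/(4g_0^2)$. The ratio is $\Lambda^2$, and the last term of Eq. (2) again vanishes in the limit. Letting $\alpha_1,\alpha_2\to e^h$ proves Eq. (14).

We can now prove Theorem 2. For $n$ at least a suitable absolute constant $n_0$, it follows from Theorem 1. For $n<n_0$, the logarithmic factor is of constant order, and Eq. (14) gives the lower bound.

For the upper bound with $n<n_0$, choose $h_0\le1/n_0$ so small that the expression for $\chi^2$ in Eq. (13) is at most $1/2$ whenever $N_*\le n_0$ and $h\le h_0$. If $h\le h_0$, then $N<n_0$, and Eq. (10) gives $c(N,h)-1=O(h)$. If $h>h_0$, the bound $10e^{4h}$ suffices. (Proof end)

**Comparison with temporal expert advice.** The lower bound in Theorem 1 uses only the fixed sequences $(\mu/V)f^x$. It therefore concerns regret against at most $N$ experts announced in advance, as in Ref. [1]. The upper bound holds against the larger class in which the initial condition is also chosen in hindsight.

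The theorems cover the exponentially weighted squared loss as well. Multiplying observations, forecasts and trajectories by $\lambda^{(t-1)/2}$ turns this loss into the ordinary one and replaces $\alpha_j$ by $\sqrt\lambda\,\alpha_j$. All three theorems therefore hold for the weighted loss when instability is defined by

$$h_\lambda(P)=\sum_j\max\{0,\ln(\sqrt\lambda\,|\alpha_j|)\}.$$

Unlike Eq. (1), the resulting guarantees hold at all times, contain no $\varepsilon$, and stay finite as $N\to\infty$.

TEA itself does not attain Theorem 1 for the ordinary loss. Let $d\ge2$. Let $f$ equal $1$ at multiples of $d$, let $f'$ equal $\delta$ one step before them, and let both vanish elsewhere. Both are trajectories of $1-z^d$, which has instability zero.

Take $y=f+f'$ and $\delta^2=\lambda/(\lambda^d-1)$. When $t$ is a multiple of $d$, the past weighted loss of $f$ is at least $\delta^2\lambda^{t-2}$, and that of $f'$ is at most this number. For any positive learning rate, TEA then gives $f'$ at least half the weight and loses at least $1/4$. Its long-run loss ratio against $f$ is at least $(\lambda^d-1)/(4\lambda)$, which is unbounded in $d$.

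**Compartment models of prostate cancer.** The off-treatment model in Ref. [1] has a triangular rate matrix with diagonal entries $e_1,e_3,e_4$. When it is sampled at equal intervals $\Delta$, its eigenvalues $\exp(\Delta e_j)$ are positive. Libraries of such models therefore fall under Theorem 3 when their instability is small. We now prove that theorem.

The lower bound follows from the proof of Eq. (14), which uses only positive $\alpha_j$. For the upper bound, let $\phi_j$ be the $j$th factor in Eq. (7). Here $0\le\beta_j\le\alpha_j$, so Eq. (8) gives

$$|\phi_j(z)-1|\le\frac{2(\alpha_j-\beta_j)}{(1+\beta_j)|1-z|}=\frac{2(\phi_j(-1)-1)}{|1-z|}\le\frac{2(M_j-1)}{|1-z|}.$$

Telescoping the product yields $|\theta(z)|\le2(M-1)/|1-z|$. For $z=e^{i\omega}$ with $|\omega|\le\pi$, we may thus take

$$w=\min\left\{(M+1)^2,\ \frac{\pi^2(M-1)^2}{\omega^2}\right\},\qquad\int w\le2(M+1)(M-1)=2Q^2.$$

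The whole of $\mathcal D_+(h)$ has effective size at most two. Letting $M\downarrow e^h$ in Eq. (10) bounds the relative regret by $\left(2(3+\sqrt2)^2+o(1)\right)h$, and $2(3+\sqrt2)^2<39$. (Proof end)

## Discussion

With unstable linear experts and unrestricted data, the worst-case regret is proportional to the expert's loss. For weak instability, any two models cost only a fraction $O(h)$, while the worst library of $N$ models costs $(4+o(1))h\ln\min\{N,1/h\}$. Pairs of models therefore do not determine the relative regret, even up to a constant factor.

Our upper bound counts models only through the frequencies at which their filters act. Each filter has $\int|\theta|^2$ at most about $2h$, which limits the effective size to order $1/h$. Models with nonnegative eigenvalues all act near frequency zero. For them, adding any number of weakly unstable patient models keeps the relative regret at order $h$.

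The results are restricted to scalar, equally spaced observations, linear models and squared loss. They do not cover the absolute loss used in the clinical analysis of Ref. [1], or its nonlinear examples. The lower bounds allow signed data. The predictor in the upper bound depends on $h$ and comes from a minimax argument, and we have not given an efficient implementation. The sharp constant in Theorem 3 remains undetermined.

## Methods

**Reduction to random data.** Call $(P,f,y,T)$ an *instance*, and call the right side of Eq. (2) its *budget*.

*Lemma 1. Suppose that, for every finitely supported distribution of instances, some predictor has expected loss at most the expected budget. Then one predictor meets the budget of every instance.*

Consider first finitely many instances. Only finitely many histories occur, and clipping the forecasts to an interval containing all outcomes cannot increase the loss. The expected excess of loss over budget is convex and continuous in these forecasts, and linear in the distribution. The minimax theorem for continuous convex–concave functions on compact convex sets gives a predictor that meets all these budgets.

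Now select, for each history $y_1,\dots,y_{t-1}$, one instance that extends it with $y_t=0$ and $T=t$. Its budget confines $p_t$ to a compact interval containing zero. The product of these intervals is compact, and each budget defines a closed subset of it.

Any finite family of budgets can be met within this product. To see this, add the selected instances of all histories that occur in the family, which creates no new histories. Then apply the finite case and forecast zero elsewhere. By compactness, all budgets can be met together. (Proof end)

**Exchanging two filters.** The next argument uses commutativity of convolution, as in the swapping lemma of adaptive control [13]. Its last step is the standard proof of the martingale Carleson embedding.

*Lemma 2. Equation (11) holds.*

Let $u$ be $a*g$ truncated at $T$. Define the sequence-valued martingales $a^t=E[a\mid\mathcal F_t]$ and $u^t=E[u\mid\mathcal F_t]$, with increments $\Delta a^t$ and $\Delta u^t$. The value $(\theta*g)_t$ involves $g$ only before time $t$, and $v_t$ is a martingale difference. Hence

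$$E\left[v_t(\theta*g)_t\right]=E\left[v_t(\Delta a^t*g)_t\right].$$

On the event $\{T\ge t\}\in\mathcal F_{t-1}$, for $k<t$ we have $u^{t-1}_k=(a^{t-1}*g)_k$ and $\Delta u^t_k=(\Delta a^t*g)_k$. Take the coefficient of $z^t$ in the identity $a^{t-1}*(\Delta a^t*g)=\Delta a^t*(a^{t-1}*g)$. Since $a^{t-1}_0=1$ and $\Delta a^t_0=0$, this gives

$$(\Delta a^t*g)_t=\sum_{j\ge1}\Delta a^t_j\,u^{t-1}_{t-j}-\sum_{j\ge1}a^{t-1}_j\,\Delta u^t_{t-j}.$$

In $\ell_2$ norms, on the same event,

$$|(\Delta a^t*g)_t|\le\|\Delta a^t\|\,\|u^{t-1}\|+Q\|\Delta u^t\|.\tag{15}$$

Orthogonality of increments gives $E\sum_t\|\Delta u^t\|^2\le[u]^2$. It also gives $E\left[\sum_{t>k}\|\Delta a^t\|^2\mid\mathcal F_k\right]\le Q^2$ for every $k$.

Put $H_k=\max_{0\le j\le k}\|u^j\|^2$ and $H_{-1}=0$. Summation by parts and Doob's $L^2$ inequality yield

$$E\sum_t\|u^{t-1}\|^2\|\Delta a^t\|^2\le E\sum_{k\ge0}(H_k-H_{k-1})\sum_{t>k}\|\Delta a^t\|^2\le Q^2E\sup_kH_k\le4Q^2[u]^2.$$

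Multiply Eq. (15) by $|v_t|$, sum over $t$, and apply the Cauchy–Schwarz inequality. The two terms contribute at most $2Q[v][u]$ and $Q[v][u]$. (Proof end)

**Spectral peaks of a martingale.** We use the Skorokhod embedding in the following form [14]. For a finite sequence of finitely valued martingale differences $v_t$, there are a Brownian motion $W$ and stopping times $0=\tau_0\le\tau_1\le\cdots$ such that the increments $W_{\tau_t}-W_{\tau_{t-1}}$ have the joint law of the $v_t$. The last time $\tau$ satisfies $E\tau=E\sum_tv_t^2$. Equation (16) below is a ratio inequality of the type proved by Kikuchi [15], and we derive the version we need.

*Lemma 3. Equation (12) holds.*

We have $E|v(z)|^2=[v]^2$ at every point of the circle. Together with $|\theta|^2\le w$, this gives the bound with $\kappa=N_*$.

For the other bound, we estimate $E\max_\theta\int|\theta|^2|v|^2$, where the maximum is over the finitely many filters that occur. This depends only on the law of $v$, so we may use the embedding. For fixed $z$, the value $v(z)$ is then a stochastic integral up to time $\tau$, whose integrand is $z^t$ on $(\tau_{t-1},\tau_t]$.

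Fix $0<\gamma<1$. For $x\in\mathbb C$ and $s>0$, put

$$\psi=\frac{\gamma|x|^2}{2s},\qquad U(x,s)=se^\psi.$$

Then $\partial_sU=(1-\psi)e^\psi$, and the second derivative of $U$ in any unit direction of $x$ is at most $(\gamma+2\gamma\psi)e^\psi$. The integrand has modulus one, so the drift in Itô's formula is at most

$$\left(\tfrac32-(1-\gamma)\psi\right)e^\psi\le B:=\exp\frac{3}{2(1-\gamma)}.$$

Start the clock at $s=\delta>0$ and put $\tau'=\tau+\delta$. Since $U\ge0$, localization and Fatou's lemma give

$$E\,U(v(z),\tau')\le\delta+B\,E\tau\le B\,E\tau'.\tag{16}$$

Let $l=\ln(N_*B)\ge1$. The inequality $\psi\le l-1+e^{\psi-l}$ shows that every filter satisfies

$$\int|\theta|^2|v|^2\le\frac2\gamma\left((l-1)Q^2\tau'+e^{-l}\int w(z)\,U(v(z),\tau')\right).$$

The right side does not depend on the filter. By Eq. (16), its expectation is at most $(2l/\gamma)Q^2E\tau'$. Let $\delta\to0$ and note that

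$$\frac{2l}\gamma=\frac{2\ln N_*+3}{\gamma}+\frac3{1-\gamma}.$$

The minimum over $\gamma$ is $\left(\sqrt{2\ln N_*+3}+\sqrt3\right)^2$. (Proof end)
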